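# Safety Limits of Stationary Policies via Iterated Discounted Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how far the safety guarantee that Paternain, Calvo-Fullana, Chamon and Ribeiro obtain from discounted constraints can be improved. Consider a finite Markov Decision Process (MDP) in which some policy, possibly time-varying, leaves the safe set within $H$ steps with probability at most $\delta\le 1/e$. Discounting yields a stationary policy whose risk over $T\le H$ steps is at most $2\delta^{1-T/H}$. Setting rewards aside, we establish the following.

(i) For one safe set, solving $\lfloor H/T\rfloor+1$ discounted problems in sequence reduces the risk to $O(\delta+(T/H)\delta^{1-T/H})$.

(ii) This is the optimal worst-case risk of stationary policies up to a universal constant when $H/T\ge\sqrt{\ln(1/\delta)}$ and $T\ge2(H/T+2)^2$. It is optimal up to a factor $O(\ln(1/\delta))$ for every $T$ when $H\ge2(\ln(1/\delta)+2)^2$.

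(iii) With about $H/T$ separately constrained absorbing obstacles, there are examples in which plain discounting is already optimal up to a constant.

(iv) Unless P = NP, the lower bounds in (ii) apply to polynomial-time algorithms that return stationary policies, even if the safe policy is promised to be stationary.

## I. Introduction

A controller for a noisy physical system can rarely keep it safe forever. A realistic specification names a duration and a tolerated probability of failure. The best controller for such a specification generally consults a clock, whereas the controllers trained in Reinforcement Learning (RL) usually see only the state. We ask how much safety this restriction costs.

### A. Safety from discounted constraints

Paternain et al. [1] replace the requirement of remaining in a set $\mathcal S_0$ by a cumulative constraint. Their Theorem 2 shows that a policy satisfying

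$$\sum_{t\ge0}\gamma^t\,\mathbb P(s_t\notin\mathcal S_0)\le\gamma^T\delta \tag{1}$$

is safe until time $T$ with probability at least $1-\delta$. It also shows that (1) is feasible if some policy is safe *for all time* with probability $1-\gamma^T(1-\gamma)\delta$. The exponential margin $\gamma^T$ remains in use [2, Appendix A].

As noted in [1], safety for all time is often unattainable. We therefore assume only that some policy has risk at most $\delta$ until a finite time $H$. Taking $\gamma=\delta^{1/H}$ turns the margin into a loss of order $\delta^{-T/H}$ (Section III). This loss could be due to the relaxation, or to the stationary policies over which it optimizes.

We separate the two causes in finite MDPs. For one safe set, a factor of order $H/T$ is due to the relaxation, and we remove it by iterating the discounted problem (Section IV). The remainder is due to stationarity, up to the factors and in the ranges stated in the abstract (Section V). That section also treats several safe sets and computational hardness.

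### B. Alternative approaches to finite-horizon safety

Dynamic programming maximizes finite-horizon safety over time-varying policies [3], and an additional binary state accommodates costs [4]. Chen et al. [5] derive gradients of the probabilistic constraint and bound the reward lost by the episodic relaxation.

The closest comparisons with stationary policies that we know are [6], [7]. They concern maximizing rewards or visit counts, and they lose factors that depend on the number of states. Our bounds concern a small failure probability and do not depend on the size of the MDP. Memory requirements for finite-horizon reachability with additive error are studied in [8], and a gap between stationary and time-varying policies in constrained reach-avoid problems appears in [9]. Optimizing over stationary policies is known to be NP-hard under other kinds of constraints [10], [11].

We use several existing ideas. The baseline $2\delta^{1-T/H}$ is a Chernoff argument, closely related to the optimality of stationary policies for entropic risk [12], and we do not claim it as new. Approximating a finite horizon by a sequence of discounted problems is the maturity randomization of [13], [14], and martingale safety certificates go back to [15]. What we add is a cap on each iterate and a proof that *one* stage of the sequence is safe on its own. The hardness proof uses Label Cover [16], [17] with randomized decoding in the style of [18].

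## II. Problem Formulation

Consider an MDP with finitely many states and actions, initial distribution $\mu$ and safe set $\mathcal S_0$. A *policy* may randomize and depend on the whole history. It is *stationary* if it is a fixed conditional distribution $\sigma(a|s)$, as are the parametrized controllers of [1]. Let $\tau=\inf\{t\ge0:s_t\notin\mathcal S_0\}$.

**Definition 1.** The *risk* of a policy $\pi$ until time $T$ is $R_\pi(T)=\mathbb P_\pi(\tau\le T)$.

Throughout, $0<\delta\le1/e$, the horizons $1\le T\le H$ are integers, and

$$L=H/T,\qquad K=\ln(1/\delta).$$

The quantity of interest is

$$\Phi(\delta,T,H)=\sup\ \min_{\sigma\text{ stationary}}R_\sigma(T), \tag{2}$$

where the supremum ranges over finite MDPs in which some policy satisfies $R_\pi(H)\le\delta$. Since the initial state may be unsafe with probability $\delta$, we always have $\Phi\ge\delta$.

**Remark 1.** Problem (2) concerns safety alone. Its lower bounds apply whatever the reward. Our upper bounds assume exact dynamic programming and give no guarantee on reward.

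**Remark 2.** Making the unsafe states absorbing does not change the law of $\tau$. We do so from now on.

## III. Learning Safe Stationary Policies

For a function $f$ of the state, write $\mu(f)=\sum_s\mu(s)f(s)$ and

$$(Bf)(s)=\min_a\sum_{s'}\mathbb P(s'|s,a)f(s').$$

A deterministic stationary policy is *greedy* for $f$ if it attains this minimum at every state.

By Remark 2, the left side of (1) equals $\mathbb E[\gamma^\tau]/(1-\gamma)$. The safest policy according to the relaxation therefore attains

$$f_0(s)=\min_\pi\mathbb E_\pi[\gamma^\tau\mid s_0=s]. \tag{3}$$

By discounted dynamic programming [19, Chapter 6], $f_0=\gamma Bf_0$ on $\mathcal S_0$, $f_0=1$ elsewhere, and a greedy policy $\sigma$ is optimal. If some policy has $R_\pi(H)\le\delta$, Markov's inequality gives

$$R_\sigma(T)\le\gamma^{-T}\mu(f_0)\le\gamma^{-T}(\delta+\gamma^H).$$

Choosing $\gamma=\delta^{1/H}$ yields

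$$\Phi(\delta,T,H)\le2\delta^{1-1/L}. \tag{4}$$

Tuning $\gamma$ cannot substantially improve this method. To see this, let $\theta=(T-1)/H$ and $p=\delta^{1-\theta}(1-\delta)^\theta$, and consider a single initial choice between two actions. The first exits at time $1$ with probability $\delta$ and at time $H+1$ otherwise. The second exits at time $T$ with probability $p$ and never otherwise. For every $\gamma\in(0,1)$,

$$p\gamma^T=\gamma\,\delta^{1-\theta}\big((1-\delta)\gamma^H\big)^\theta<\gamma\big(\delta+(1-\delta)\gamma^H\big).$$

Hence (3) always selects the second action, whose risk is at least $(1-\delta)\delta^{1-(T-1)/H}$.

To do better, we use the value of one discounted problem as the cost of the next.

**Algorithm 1 (Iterated relaxation).**

1. Set $J=\lfloor L\rfloor$ and $\gamma=(\delta e^{-3J})^{1/H}$, and compute $f_0$ from (3).
2. For $k=1,\dots,J$, solve
$$f_k=\min\big\{2f_{k-1},\ (1-\gamma)f_{k-1}+\gamma Bf_k\big\}. \tag{5}$$
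3. Select $k\in\{1,\dots,J\}$ minimizing $\mu(f_k)-\mu(f_{k-1})$, and return a greedy policy for $f_k$.

The right side of (5) is a $\gamma$-contraction in $f_k$, so the solution is unique. It is the value of a discounted problem with running cost $(1-\gamma)f_{k-1}$ and an option to quit at price $2f_{k-1}$. Quitting is used only in the computation. The returned policy acts in the original MDP.

## IV. Safety Guarantees

The analysis uses functions whose expectation cannot decrease, but whose growth can be held to a factor $1/\gamma$ per step.

**Definition 2.** A *barrier* is a function $f$ with values in $[0,1]$ that equals $1$ outside $\mathcal S_0$ and satisfies $f\le Bf\le f/\gamma$.

The first lemma controls the size of the iterates.

**Lemma 1.** *Every $f_k$ is a barrier, $f_{k-1}\le f_k\le2f_{k-1}$, and for every integer $t\ge0$,*

$$f_k\le\big(1+2^k\gamma^{t/2}\big)B^tf_0. \tag{6}$$

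*Proof.* See Appendix A. ∎

The second shows that the penalty $\gamma^{-T}$ applies only to the *increment* between consecutive iterates.

**Lemma 2.** *If $\sigma$ is greedy for $f_k$, with $k\ge1$, then*

$$R_\sigma(T)\le\mu(f_{k-1})+2\gamma^{-T}\big(\mu(f_k)-\mu(f_{k-1})\big).$$

*Proof.* See Appendix B. ∎

Since the increments telescope, one of them is small.

**Theorem 1.** *Suppose that some policy in a finite MDP satisfies $R_\pi(H)\le\delta$. Then Algorithm 1 returns a deterministic stationary policy $\sigma$ with*

$$R_\sigma(T)\le\Big(1+2(2/e)^{\lfloor L\rfloor}\Big)\Big(\delta+\frac{41}{L}\,\delta^{1-1/L}\Big).$$

*Proof.* Let $t$ be the smallest integer with $\gamma^t\le e^{-2J}$. Then $\gamma^{t-1}>e^{-2J}$, so $\gamma^{H+1-t}\le\delta e^{-J}$.

The function $B^tf_0$ is the minimum expected value of $f_0(s_t)$ over all policies. Moreover, the continuation of $\pi$ after time $t$ is admissible in (3). Therefore

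$$\mu(B^tf_0)\le\mathbb E_\pi[f_0(s_t)]\le\mathbb E_\pi\big[\gamma^{\max(\tau-t,0)}\big]\le\delta+\gamma^{H+1-t}\le(1+e^{-J})\delta.$$

Combining this with (6),

$$\mu(f_J)\le\big(1+(2/e)^J\big)(1+e^{-J})\delta\le\big(1+2(2/e)^J\big)\delta=:M.$$

The $J$ increments are nonnegative and sum to at most $M$. The selected one is thus at most $M/J$, and Lemma 2 gives

$$R_\sigma(T)\le M\big(1+2\gamma^{-T}/J\big).$$

Put $u=J/L\in[1/2,1]$. Since $e^{3u}/u$ increases on this interval,

$$\frac{2\gamma^{-T}}{J}=\frac{2e^{3u}}{u}\cdot\frac{\delta^{-1/L}}{L}\le2e^3\,\frac{\delta^{-1/L}}{L}.$$

The claim follows from $2e^3<41$. ∎

The last inequality leaves room to replace $\gamma$ by a slightly smaller rational number. Each stage is then a linear program, so for fixed $\delta,T,H$ the algorithm runs in polynomial time.

## V. The Remaining Loss Is (Almost) Unavoidable

### A. The case of a single safe set

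Fix integers $N\ge2$ and $D\ge1$, and let $\varepsilon\in(0,1)$. A *corridor* is a string of safe states traversed deterministically, with no choice of action. Our example has safe junctions $x_1,\dots,x_{N-1}$, one unsafe state $x_N$, and an absorbing safe state called the *haven*. At $x_j$ there are two actions:

- **Wait** leads through a corridor to $x_{j+1}$ in $D+1$ steps.
- **Gamble** leads in one step to $x_{j+1}$ with probability $\varepsilon$, and to the haven otherwise.

Let $c=1/(2(N-1))$. For each $j=1,\dots,N-1$ there are two ways to start:

- An **early start**, with probability $c\varepsilon^j$, is at $x_j$.
- A **late start**, with probability $c$, is in a corridor that reaches $x_j$ at time $jD$.

The remaining probability is placed on the haven. An early agent should gamble, while a late agent can wait out the horizon. A stationary policy cannot tell them apart at a junction.

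**Theorem 2.** *Let $1\le n<N$ and $D\ge2N$ be integers such that $H\le ND$ and $T\ge nD+2N$. Then*

$$\Phi(\delta,T,H)\ge\frac{\delta^{1-n/N}}{2N}.$$

*Proof.* Take $\varepsilon=(2\delta)^{1/N}$. Let $\pi$ gamble before time $D$ and wait from then on. After a late start at $j$, it always waits and exits at time $ND+N-j>H$. After an early start, it always gambles. Hence

$$R_\pi(H)\le\sum_{j=1}^{N-1}c\,\varepsilon^j\varepsilon^{N-j}=\varepsilon^N/2=\delta.$$

Now let $\sigma$ be stationary. Each junction is visited at most once, so its action can be drawn in advance, independently of the start. It therefore suffices to treat deterministic $\sigma$.

Let $W_j$ count the junctions among $x_j,\dots,x_{N-1}$ at which $\sigma$ waits. Assign the *index* $W_j$ to the early start at $j$, and the index $j+W_j$ to the late start at $j$. For a start of either kind with index $i$, the joint probability of that start and an eventual exit is $c\varepsilon^{N-i}$. The exit occurs at time $iD+N-j$.

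List the indices in the order

$$W_{N-1},\ \dots,\ W_1,\ 1+W_1,\ 2+W_2,\ \dots,\ (N-1)+W_{N-1}.$$

The first term is at most $1$ and the last is at least $N-1$. Each term exceeds its predecessor by $0$ or $1$. Some start therefore has index exactly $n$, and its exit occurs by time $T$. Consequently

$$R_\sigma(T)\ge c\,\varepsilon^{N-n}, \tag{7}$$

which is strictly larger than $\delta^{1-n/N}/(2N)$. ∎

For instance, take $N=2$ and $\delta=5\cdot10^{-7}$. By (7), every stationary policy is a thousand times riskier over about half the horizon than $\pi$ is over all of it.

Choosing $n$ and $N$ appropriately gives bounds that match those of Sections III and IV.

**Corollary 1.** *The following hold for $\Phi=\Phi(\delta,T,H)$.*

*(i) If $H\ge2(K+2)^2$, then*

$$\frac{\delta^{1-1/L}}{41(K+2)}\le\Phi\le2\delta^{1-1/L}.$$

*(ii) If $T\ge2(L+2)^2$ and $L\ge\sqrt K$, then*

$$\frac1{46}\Big(\delta+\frac{\delta^{1-1/L}}L\Big)\le\Phi\le102\Big(\delta+\frac{\delta^{1-1/L}}L\Big).$$

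*(iii) Fix $\xi\in(0,1)$ and let $\delta\to0$ with $T\ge2(L+2)^2$. If $L\ge(1+\xi)K/\ln K$, then $\Phi/\delta\to1$. If $L\le(1-\xi)K/\ln K$, then $\Phi/\delta\to\infty$.*

*Proof.* See Appendix C. ∎

By (iii), preserving the risk requires shortening the horizon by a factor asymptotic to $K/\ln K$ in the worst case. For $T\ge2$, the example of Section III shows that solving (3) alone requires a factor of order $K$.

Theorem 1 is also tight at small ratios just below an integer. For $H=ND$ and $T=D+2N$ with $D\ge2\max(N,K)$, we have $1/L=1/N+2/D$. Theorem 2 with $n=1$ then gives $\Phi\ge\delta^{1-1/L}/(4eL)$.

### B. The case of several safe sets

The formulation in [1] allows one constraint per obstacle. In that setting the gain of Theorem 1 can disappear. Let $o_1,\dots,o_m$ be absorbing states, and let $R^i_\pi(T)$ be the probability of reaching $o_i$ by time $T$.

**Theorem 3.** *Consider finite MDPs in which some policy satisfies $R^i_\pi(H)\le\delta$ for all $i=1,\dots,m$.*

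*(i) In each of them, some stationary policy satisfies $R^i_\sigma(T)\le2\delta^{1-1/L}$ for all $i$.*

*(ii) Let $m\ge2$ and $\delta\le3^{-m}$. Let $H=mD$ and $T=D+2$ for an integer $D\ge\max(m,K)$. In one such MDP, every stationary policy satisfies*

$$\max_iR^i_\sigma(T)\ge\delta^{1-1/L}/(4e).$$

*Proof.* Claim (i) is standard. Take $\gamma=\delta^{1/H}$. Every policy shares its discounted occupation measure with some stationary policy $\sigma$ [20, Chapter 3]. Thus

$$\gamma^TR^i_\sigma(T)\le(1-\gamma)\sum_t\gamma^t\,\mathbb P_\sigma(s_t=o_i)=(1-\gamma)\sum_t\gamma^tR^i_\pi(t)\le2\delta.$$

For (ii), modify the previous example with $N=m$, $x_m=o_m$ and $\varepsilon=\delta^{1/m}\le1/3$. Gambling at $x_j$ now leads to $o_j$ with probability $\varepsilon^{m-j}$, and to the haven otherwise. The early start at $j$ has probability $\varepsilon^j$. The only late start is at $j=1$, with probability $1/2$. These probabilities sum to at most one, and the rest is placed on the haven.

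Consider the policy that gambles at time $0$ and waits afterwards. It reaches each $o_j$ with $j<m$ with probability $\delta$, and it reaches $o_m$ only after time $H$.

Let a stationary policy wait at $x_j$ with probability $z_j$, and set $z_m=0$. If $z_1\le1/2$, the late start contributes at least $\varepsilon^{m-1}/4$ to $R^1_\sigma(T)$. Otherwise $z_j>1/2\ge z_{j+1}$ for some $j$, and the early start at $j$ gives

$$R^{j+1}_\sigma(T)\ge\varepsilon^jz_j(1-z_{j+1})\varepsilon^{m-j-1}\ge\varepsilon^{m-1}/4.$$

Finally, $1/L\le1/m+1/K$ implies $\varepsilon^{m-1}\ge\delta^{1-1/L}/e$. ∎

### C. Back to stationary benchmarks

The feasibility hypothesis in [1] supplies a safe policy that is itself stationary. Under such a hypothesis a good controller exists, and the question becomes whether it can be found.

**Theorem 4.** *Fix $\delta,T,H,n,N,D$ as in Theorem 2. Unless P = NP, no polynomial-time algorithm has the following guarantee. Given a finite MDP with rational probabilities and one safe set, in which some deterministic stationary policy satisfies $R_\pi(H)\le\delta$, it returns a stationary policy with*

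$$R_\sigma(T)<\frac{\delta^{1-n/N}}{2N}.$$

*Proof.* See Appendix D. ∎

The lower bounds in Corollary 1 use only Theorem 2 and the trivial bound $\delta$. They therefore carry over to this computational problem. In particular, in the range of Corollary 1(ii), Algorithm 1 is optimal up to a universal constant among polynomial-time methods that return stationary policies, unless P = NP.

## VI. Conclusions

For finite MDPs with one safe set, the guarantee of the discounted relaxation improves to $O(\delta+(T/H)\delta^{1-T/H})$. In the range of Corollary 1(ii), no further improvement beyond a constant is possible for stationary policies. For every ratio $T/H$ and sufficiently long horizons, the exponent $1-T/H$ is optimal. For general ratios $H/T<\sqrt{\ln(1/\delta)}$, our bounds leave a logarithmic gap in the prefactor.

## Appendix

### A. Proof of Lemma 1

The function $f_0$ is a barrier because $Bf_0=f_0/\gamma$ on $\mathcal S_0$ and $Bf_0=f_0=1$ elsewhere.

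Suppose that $f=f_{k-1}$ is a barrier, and write $g=f_k$. The monotone contraction

$$h\mapsto\min\{2f,\ (1-\gamma)f+\gamma Bh\}$$

preserves the set $\{h:f\le h\le1\}$, since $Bf\ge f$. Hence $f\le g\le\min(1,2f)$. In particular, $g=1$ outside $\mathcal S_0$.

Next, $g\le(1-\gamma)f+\gamma Bg\le(1-\gamma)g+\gamma Bg$, which gives $g\le Bg$. At states where the second term attains the minimum in (5), we have $\gamma Bg\le g$ directly. At the other states, $\gamma Bg\le2\gamma Bf\le2f=g$. Thus $g$ is a barrier.

We prove (6) by induction on $k+t$. For $k=0$ it follows from $f_0\le B^tf_0$, and for $t=0$ from $f_k\le2^kf_0$. Otherwise, apply the hypothesis to $(k-1,t)$ and $(k,t-1)$. Since $B$ is monotone and positively homogeneous,

$$f_k\le(1-\gamma)f_{k-1}+\gamma Bf_k\le\Big[1+2^k\gamma^{t/2}\Big(\frac{1-\gamma}2+\sqrt\gamma\Big)\Big]B^tf_0.$$

The inequality $2\sqrt\gamma\le1+\gamma$ completes the induction. ∎

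### B. Proof of Lemma 2

Write $f=f_{k-1}$, $g=f_k$ and $d=g-f\ge0$. Let $P$ be the transition operator of $\sigma$, so that $Pg=Bg$. By Lemma 1, $Pf\ge f$ and $\gamma Pg\le g$ everywhere.

Let $A$ be the set of states where $g<(1-\gamma)f+\gamma Bg$, and let $\rho$ be the first time the process is in $A$. On $A$ we have $g=2f$, that is, $d=f$. Outside $A$,

$$\gamma Pg=g-(1-\gamma)f,\qquad\text{and hence}\qquad\gamma Pd\le d. \tag{8}$$

It follows that $\gamma^{t\wedge\rho}d(s_{t\wedge\rho})$ is a nonnegative supermartingale, so

$$\mathbb E[\gamma^\rho f(s_\rho);\,\rho<T]\le\mu(d). \tag{9}$$

Since $f(s_{t\wedge\rho})$ is a submartingale,

$$\mathbb E[f(s_t);\,\rho>t]\ge\mu(f)-\mathbb E[f(s_\rho);\,\rho\le t]. \tag{10}$$

Let $G_t=\mathbb E[g(s_t)]$. Use (8) on the event $\{\rho>t\}$ and $\gamma Pg\le g$ on its complement to obtain

$$\gamma G_{t+1}\le G_t-(1-\gamma)\,\mathbb E[f(s_t);\,\rho>t].$$

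Multiply by $\gamma^t$ and sum over $0\le t<T$. Applying (10) and then (9) gives

$$\begin{aligned}\gamma^TG_T&\le\mu(g)-(1-\gamma^T)\mu(f)+\mathbb E[(\gamma^\rho-\gamma^T)f(s_\rho);\,\rho<T]\\&\le\gamma^T\mu(f)+2\mu(d).\end{aligned}$$

Finally, $R_\sigma(T)\le G_T$, because $g$ is nonnegative and equals $1$ on the absorbing unsafe states. ∎

### C. Proof of Corollary 1

**(i)** The upper bound is (4). For the lower bound take

$$N=\lceil K\rceil+1,\qquad D=\lceil H/N\rceil,\qquad n=\lfloor(T-2N)/D\rfloor.$$

Since $H\ge2N^2$, we have $D\ge2N$. Also $n<N$ and $H\le ND<H+N$. Therefore

$$\frac nN>\frac T{ND}-\frac2N\ge\frac TH-\frac NH-\frac2N\ge\frac1L-\frac3N.$$

As $N\ge K$, this gives $\delta^{1-n/N}\ge e^{-3}\delta^{1-1/L}$. If $n\ge1$, apply Theorem 2 and $N\le K+2$. If $n\le0$, use $\Phi\ge\delta\ge\delta^{1-n/N}$.

**(ii)** The upper bound follows from Theorem 1. For the lower bound take $n=1$, $N=\lceil L\rceil+1$ and $D=T-2N$. Since $T\ge2N^2$, we have $D\ge2N$ and $ND\ge(L+1)T-2N^2\ge H$. Theorem 2 gives

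$$\Phi\ge\frac{\delta\,e^{K/(L+2)}}{2(L+2)}. \tag{11}$$

This step does not use $L\ge\sqrt K$. Under that assumption $K/L-K/(L+2)\le2$, so $\Phi\ge\delta^{1-1/L}/(6e^2L)$. Combine this with $\Phi\ge\delta$ and $6e^2+1<46$.

**(iii)** If $L\ge(1+\xi)K/\ln K$, then $L\to\infty$ and

$$e^{K/L}/L\le K^{-\xi/(1+\xi)}\ln K\to0.$$

Theorem 1 and $\Phi\ge\delta$ give $\Phi/\delta\to1$. In the other case, eventually $L+2\le(1-\xi/2)K/\ln K$. Then (11) gives

$$\Phi/\delta\ge\tfrac12K^{\xi/(2-\xi)}\ln K\to\infty.\qquad∎$$

### D. Proof of Theorem 4

We use the following consequence of the PCP theorem and parallel repetition [16], [17]. A Label Cover instance is a bipartite multigraph with a map $\varphi_e:[r]\to[r]$ on each edge $e=(u,v)$. A labeling $\ell$ of the vertices satisfies $e$ if $\varphi_e(\ell(u))=\ell(v)$. For every $\eta>0$ there is a constant $r$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a fraction $\eta$ of the edges.

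Let $p=\delta^{1-n/N}/(2N)$. Because the comparison after (7) is strict, we can fix a rational $\varepsilon\le(2\delta)^{1/N}$ and an $\eta>0$ such that

$$c\,\varepsilon^{N-n}-N\sqrt\eta\ge p. \tag{12}$$

**Construction.** Start from the example of Section V-A. Give each arrival at a junction a bit $b$. It equals $1$ if the arrival is from a corridor, and $0$ after a gamble or at an early start. Replace each junction $x_j$ by two layers:

1. The process enters $(j,b,u)$, where $u$ is the left endpoint of a fresh uniformly random edge. The action is a label $\alpha\in[r]$.
2. An edge $e=(u,v)$ is drawn uniformly among those at $u$. A string $y\in\{0,1\}^r$ is drawn uniformly subject to $y_{\varphi_e(\alpha)}=b$. The process moves to $(j,v,y)$, where it waits or gambles as at $x_j$.

All new states are safe, and the MDP has polynomial size. Each junction takes one extra step, so an exit of index $n$ still occurs by time $nD+2N\le T$.

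**Satisfiable instances.** Let $\ell$ satisfy every edge. Play $\alpha=\ell(u)$, and wait exactly when $y_{\ell(v)}=1$. This deterministic stationary policy waits exactly when $b=1$. It therefore always gambles after an early start and always waits after a late one. As in Theorem 2, its risk until $H$ is at most $\varepsilon^N/2\le\delta$.

**Instances of value at most $\eta$.** Fix a stationary policy $\sigma$, a junction $j$ and a bit $b$. Let $\nu_v$ be the conditional law of $\varphi_e(\alpha)$ given $v$.

Label each $u$ according to $\sigma(\cdot|j,b,u)$ and each $v$ according to $\nu_v$, all independently. The expected fraction of satisfied edges is $\mathbb E_v\sum_i\nu_v(i)^2$, so this quantity is at most $\eta$.

Given $v$, the density of $y$ with respect to the uniform distribution is

$$1+\sum_i\nu_v(i)(-1)^{y_i+b}.$$

Let $z_{j,b}$ be the probability of waiting after an arrival with bit $b$. Let $z_j$ be the same probability with $y$ replaced by a uniform string. It does not depend on $b$, because $v$ is always the right endpoint of a uniform edge. The functions $(-1)^{y_i}$ are orthonormal, so the Cauchy–Schwarz inequality gives

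$$|z_{j,b}-z_j|\le\Big(\mathbb E_v\sum_i\nu_v(i)^2\Big)^{1/2}\le\sqrt\eta.$$

Couple the decisions of $\sigma$ with those of a process that waits at junction $j$ independently with probability $z_j$. They agree throughout except with probability at most $N\sqrt\eta$. The argument for (7) holds for any $\varepsilon$ and applies to the second process. By (12), $R_\sigma(T)\ge p$.

The risk of a returned policy can be computed exactly in polynomial time. Running the supposed algorithm for its polynomial time bound and testing whether $R_\sigma(T)<p$ would therefore distinguish the two kinds of instances. ∎
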